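# StairKV: Achieving Minimax-Optimal Multi-Step KV Cache Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging entries of the key-value (KV) cache saves memory in LLM inference, but the merged cache must serve queries that are not yet known. KeepKV shows that a merge can be lossless for one query. It also bounds the perturbation of later outputs by $O(\gamma\epsilon)$, when attention scores are predicted to relative error $\epsilon$ and values differ by at most $\gamma$. That bound does not improve with additional memory. Under the same hypothesis, we determine the optimal perturbation for a budget of $B$ entries in dimension $d$. Its order is $\gamma(\epsilon/\sqrt B+\epsilon^2)$ for $B\lesssim d$, and $\gamma\epsilon^r\sqrt{d/B}$ for $d^{r-1}\lesssim B\lesssim d^r$ and each fixed $r\ge2$. We propose StairKV, which attains these rates in polynomial time and is also lossless at a chosen query. The matching lower bounds cover every merged cache whose entries obey the prediction hypothesis. Except when $r\in\{2,3\}$, they cover arbitrary synthetic keys as well.

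## 1 Introduction

A transformer stores a key and a value for every token it has processed, so its KV cache grows with the context. Eviction methods shrink the cache by deleting entries, while merging methods combine them.

KeepKV (Tian et al. 2025) analyzes merging through the perturbation $\Theta$ of the attention output. It attaches a multiplicity, called votes, to each entry, and merges a group into one entry without changing the current output (its Theorem 3). For later steps, its Theorem 5 gives

$$\Theta<\frac{2\epsilon(1+\epsilon)}{(1-\epsilon)^2}\,\gamma ,$$

where $\epsilon$ bounds the relative error of the predicted scores and $\gamma$ bounds differences of values. No bound on the norms of keys or queries is needed. However, the guarantee is linear in $\epsilon$ however many entries are kept.

We show that the best possible guarantee is a staircase: each further factor of $d$ in the budget buys one more power of $\epsilon$.

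| Budget | Optimal worst-case perturbation |
|---|---|
| $B=1$ | $\gamma\epsilon$, the order of the KeepKV bound |
| $1\le B\lesssim d$ | $\gamma(\epsilon/\sqrt B+\epsilon^2)$ |
| $d^{r-1}\lesssim B\lesssim d^r$, fixed $r\ge2$ | $\gamma\epsilon^r\sqrt{d/B}$ |

Our contributions are the following.

- We propose StairKV, which attains these rates without logarithmic factors. The bound holds simultaneously for all admissible future queries and does not depend on the context length.
- We prove matching lower bounds for all caches whose entries satisfy the prediction hypothesis, as KeepKV's proof requires of its merged entry.
- We show that arbitrary synthetic keys do no better when $B\lesssim d$ or $r\ge4$. For $r\ge 4$, the reason is that positive votes force an accurate cache to place its keys near a known discrete set.

## 2 Related Work

**KV Cache Merging.** KeepKV is the closest work, and we adopt its votes and its hypothesis. MomentKV (Li, Li, and Lan 2026) stores means and a key-value covariance matrix beside the cache, with an error of second order in the centered logits. Attention Matching (Zweiger et al. 2026) retains keys and fits biases and values to reference queries. Our large-budget caches have this format. That work and He and Yu (2026) stress that attention mass must be preserved when tokens are appended, which our lower bounds exploit.

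**Attention Coresets.** Liberty, Andoni, and Kleiner (2026) and Cohen (2026) obtain error roughly $\sqrt d\,e^R/B$ uniformly over a Euclidean ball, where $R$ is the product of the key and query radii. Chen et al. (2026a) give nearly tight streaming space bounds in terms of such radii. Chen et al. (2026b) study bounded key-query similarities, for weighted subsets, one fixed query and constant accuracy. Haverbeck et al. (2026) study risk averaged over a query distribution.

**Techniques.** Polynomial approximation of attention appears in Alman and Song (2023), and Chen et al. (2026a) combine it with coresets. Our construction likewise treats low degrees exactly and subsamples the remainder. The vote step adapts the walks of Deville and Tillé (2004) and Lovett and Meka (2015). The value step combines least-squares control variates (see Migliorati and Nobile 2022), least squares on sparsified nodes (Temlyakov 2021), and randomized barrier sampling (Lee and Sun 2015). The lower bounds use the dual form of Littlewood's (1930) mixed-norm argument. They also use a quantitative version of a principle from moment problems, that nonnegative test functions confine the atoms of a positive measure (see di Dio and Kummer 2021).

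## 3 Methodology

### 3.1 Preliminary: Merging under Predicted Scores

We study one attention head and absorb the factor $1/\sqrt d$ into the query. Unmarked vector norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *cache* is a finite list of entries $(p_i,k_i,v_i)$ with real votes $p_i>0$ and $k_i,v_i\in\mathbb R^d$. Its mass, numerator and output are

$$Z(q)=\sum_ip_ie^{\langle q,k_i\rangle},\qquad N(q)=\sum_ip_ie^{\langle q,k_i\rangle}v_i,\qquad o(q)=N(q)/Z(q).$$

An *instance* is a cache $\mathcal K$ of $n$ entries whose values have diameter at most $\gamma$, together with predicted scores $\hat s_i>0$. For $0<\epsilon<1$, a query is *admissible* if

$$\big|1-\hat s_i/e^{\langle q,k_i\rangle}\big|\le\epsilon\quad\text{for all }i\in[n].\tag{1}$$

We assume that the set $Q$ of admissible queries is nonempty. Condition (1) says that $\langle q,k_i\rangle-\ln\hat s_i$ lies in

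$$J=[-\ln(1+\epsilon),-\ln(1-\epsilon)],\qquad\text{an interval of length }\rho=\ln\frac{1+\epsilon}{1-\epsilon}.$$

A *context* $\mathcal X$ is any cache, possibly empty, whose values are within $\gamma$ of every value of $\mathcal K$. It represents unmerged tokens and tokens generated later. Replacing $\mathcal K$ by $\mathcal K'$ causes the perturbation

$$\Theta=\sup_{q\in Q,\ \mathcal X}\big\|o_{\mathcal K'\cup\mathcal X}(q)-o_{\mathcal K\cup\mathcal X}(q)\big\|.$$

Write $Z',N'$ for the mass and numerator of $\mathcal K'$. The merge is *lossless at $q$* if $Z'(q)=Z(q)$ and $N'(q)=N(q)$.

We call $\mathcal K'$ *predictable* if each of its entries has a predicted score for which (1) holds throughout $Q$. KeepKV's proof applies (1) to the merged entry in this way. Keys in the convex hull of the original keys are always predictable, since one can average the numbers $\ln\hat s_i$.

Let $E_{\rm pred}(B)$ be the supremum over instances of the infimum of $\Theta$ over predictable caches with at most $B$ entries. Define $E_{\rm all}(B)\le E_{\rm pred}(B)$ in the same way, allowing all caches.

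### 3.2 Rethinking the Limits of KV Cache Merging

We begin with what no merging rule can achieve.

**Theorem 1.** *Let $0<\epsilon\le1/2$ and $B\ge1$.*

*(a) If $B\le d/2$, then $E_{\rm all}(B)\ge c\gamma\epsilon^2$. If $r\in\{1,2,3\}$ and $B\le cd^r$, then $E_{\rm all}(B)\ge c\gamma\epsilon^r/\sqrt B$.*

*(b) If $r\ge2$ and $d\le B\le\frac12\lfloor d/r\rfloor^r$, then*
$$E_{\rm pred}(B)\ge\gamma\,(c\epsilon/r)^r\sqrt{d/B}.$$

*(c) If $r\ge4$, part (b) also holds for $E_{\rm all}(B)$.*

**Remark 2.** Appendices A.4–A.6 give the proof. In (b) and (c), every original key is a concatenation of $r$ basis vectors. Matching the mass forces the merged keys close to vectors of this form, up to signs. With too few entries, half of the original keys are then unrepresented, and a finite difference of order $r$ detects their absence. No bound on the magnitude or precision of the stored numbers is assumed.

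### 3.3 Method: StairKV

Choose any $q_0\in Q$, for example the current query if it is admissible. In general, finding one is a linear program. Define

$$\pi_i=p_ie^{\langle q_0,k_i\rangle}/Z(q_0),\qquad\pi(f)=\sum_i\pi_if(i).$$

We translate all values so that $\pi(v)=0$, and undo the translation at the end. An entry with key $k$ and *weight* $w$ receives $wZ(q_0)e^{-\langle q_0,k\rangle}$ votes.

**Principal Pairs.** For small budgets, take the leading $\min\{d,\lfloor(B-1)/2\rfloor\}$ orthonormal eigenvectors $\theta_l$ of $\pi(vv^\top)$, omitting those with eigenvalue zero. Let $a_l^\pm(i)$ be the positive and negative parts of $\langle\theta_l,v_i\rangle$, and put

$$\mu_l=\pi(a_l^+)=\pi(a_l^-),\qquad k_l^\pm=\pi(a_l^\pm k)/\mu_l.$$

The keys $k_l^\pm$, if there are any, share a total weight of $1/(4\sqrt B)$ equally. Their values are chosen so that weight times value equals $\pm\mu_l\theta_l$. One more entry, with key $\pi(k)$ and value $0$, brings the total weight to one.

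**Theorem 3.** *For every $B\ge1$, this cache is predictable, has at most $B$ entries, is lossless at $q_0$, and satisfies*
$$\Theta\le\gamma e^{2\rho}\big(2\rho/\sqrt B+\rho^2\big).$$

**Vote Balancing and Value Regression.** For larger budgets, we retain original keys. We select their votes and values so that all Taylor terms of $Z$ and $N$ at $q_0$ of degree below $r$ are reproduced exactly. Both selections are randomized, which makes the errors in the remaining terms cancel. Put $D_r=\binom{d+r-1}{r-1}$.

**Theorem 4.** *Let $r\ge1$, let $q_1,\dots,q_\ell$ be arbitrary queries with $\ell\ge0$, and let $B\ge16(D_r+\ell)$. A randomized algorithm using polynomially many real operations returns a predictable cache with at most $B$ entries. This cache is always lossless at $q_0,\dots,q_\ell$, and*
$$\mathbb E\,\Theta\le C\gamma\,\frac{e^{2\rho}\rho^r}{(r-1)!}\sqrt{\frac dB}.$$

Appendices A.1–A.3 prove both theorems. For $\epsilon\le1/2$ we have $\rho\le3\epsilon$ and $e^{2\rho}\le9$. Also $1/(r-1)!\le(2e/r)^r$. Combining Theorems 1, 3 and 4 therefore gives our main result.

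**Theorem 5.** *Let $0<\epsilon\le1/2$. If $1\le B\le cd$, then*
$$c\gamma\big(\epsilon/\sqrt B+\epsilon^2\big)\le E_{\rm all}(B)\le E_{\rm pred}(B)\le C\gamma\big(\epsilon/\sqrt B+\epsilon^2\big).$$
*If $r\ge2$ and $16D_r\le B\le\frac12\lfloor d/r\rfloor^r$, then*
$$\gamma\Big(\frac{c\epsilon}r\Big)^r\sqrt{\frac dB}\le E_{\rm pred}(B)\le\gamma\Big(\frac{C\epsilon}r\Big)^r\sqrt{\frac dB}.$$
*For $r\ge4$, the last two bounds also hold for $E_{\rm all}(B)$.*

**Remark 6.** For fixed $r$, consecutive budget ranges are separated only by a constant factor in $B$. The supremum defining $\Theta$ lies inside the expectation in Theorem 4, so the guarantee also covers queries that depend on the merged cache.

## 4 Conclusion

We determined how the optimal multi-step perturbation of KV cache merging depends on the prediction error, the budget and the dimension. The order $\gamma\epsilon$ of the KeepKV bound is optimal for a single merged entry. With more entries, StairKV achieves higher powers of $\epsilon$ while remaining lossless at a chosen query, and its rates are optimal among predictable caches.

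## A Theoretical Analysis

We prove the upper bounds first and the lower bounds afterwards.

### A.1 Perturbation of Principal Pairs

Scale all votes so that $Z(q_0)=1$. Since $\pi(v)=0$, every value in $\mathcal K\cup\mathcal X$ has norm at most $\gamma$. For $q\in Q$, the drift $u=q-q_0$ satisfies $|\langle u,k_i\rangle|\le\rho$ for all $i$.

The outputs $o,o'$ before and after merging obey

$$o'-o=\frac{(N'-N)-(Z'-Z)\,o}{Z'+Z_{\mathcal X}}.$$

In both constructions the weights sum to one and the keys lie in the original convex hull. Hence the cache is predictable, $Z'\ge e^{-\rho}$ on $Q$, and

$$\Theta\le e^\rho\sup_{q\in Q}\big(\|N'-N\|+\gamma|Z'-Z|\big).\tag{2}$$

*Proof of Theorem 3.* At $q_0$, both masses are $1$ and both numerators are $0$. For any random variable with $|X|\le\rho$, Taylor's theorem gives

$$0\le\mathbb Ee^X-e^{\mathbb EX}\le e^\rho\rho^2/2.\tag{3}$$

Comparing both masses with $e^{\langle u,\pi(k)\rangle}$, we obtain

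$$|Z'-Z|\le e^\rho\big(\rho^2/2+\rho/(2\sqrt B)\big).$$

Next apply (3) under the two distributions $\pi a_l^\pm/\mu_l$. Both gaps are nonnegative, so $|\langle\theta_l,N'-N\rangle|\le\mu_le^\rho\rho^2/2$. The eigenvalues $\lambda_l$ of $\pi(vv^\top)$ sum to at most $\gamma^2$, and $\mu_l\le\sqrt{\lambda_l}/2$. The error in the span of the chosen eigenvectors is therefore at most $\gamma e^\rho\rho^2/4$.

Every remaining eigenvalue is at most $2\gamma^2/B$. For a unit vector $\theta$ orthogonal to that span, $\langle\theta,N'\rangle=0$ and

$$|\langle\theta,N\rangle|=\big|\pi\big(\langle\theta,v\rangle(e^{\langle u,k\rangle}-1)\big)\big|\le\gamma\rho e^\rho\sqrt{2/B}.$$

Substituting these bounds into (2) proves the theorem. ∎

### A.2 Vote Balancing

Let $\mathcal P\subseteq\mathbb R^n$ be spanned by the polynomials in $k_i$ of degree below $r$ and the functions $i\mapsto e^{\langle q_j-q_0,k_i\rangle}$, $1\le j\le\ell$. It contains the constants and has dimension at most $D=D_r+\ell\le B/16$. Define

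$$|u|=\frac1\rho\max_i|\langle u,k_i\rangle|,\qquad R_u(i)=e^{\langle u,k_i\rangle}-\sum_{j<r}\frac{\langle u,k_i\rangle^j}{j!},\qquad L=\frac{e^\rho\rho^r}{(r-1)!}.$$

Admissible drifts have $|u|\le1$. We have $R_0=0$, and differentiating the Taylor remainder gives

$$\|R_u-R_{u'}\|_\infty\le L|u-u'|\qquad(|u|,|u'|\le1).\tag{4}$$

We use Dudley's inequality (Vershynin 2018, Theorem 8.1.3) with the volumetric covering bound, in the following form. Let $(Y_t)$ be a continuous process on the unit ball of a seminorm on $\mathbb R^{d'}$. If $Y_0=0$ and $\mathbb Ee^{\lambda(Y_t-Y_{t'})}\le e^{\lambda^2\sigma^2|t-t'|^2/2}$ for all real $\lambda$, then

$$\mathbb E\sup_t|Y_t|\le C\sigma\sqrt{d'}.\tag{5}$$

**Lemma 7.** *Given nonnegative weights $w^0$ of total at most one, we can sample nonnegative weights $w$ on at most $B/2$ points of their support such that $w(f)=w^0(f)$ for all $f\in\mathcal P$ and*
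$$\mathbb E\sup_{|u|\le1}|w(R_u)-w^0(R_u)|\le CL\sqrt{d/B}.$$

*Proof.* We repeat the following round while the support has size $n'>B/2$. Let $I$ consist of its $\nu=\lceil n'/2\rceil\ge4D$ lightest points. Each has weight at most $2/n'$, so $\sum_{i\in I}w_i^2\le2/n'$.

Start at $x=0\in[-1,1]^I$, and call a coordinate saturated when it equals $\pm1$. While fewer than $\nu/4$ coordinates are saturated, choose a unit vector $z$ that

- vanishes on the saturated coordinates,
- is orthogonal to all earlier directions of this round, and
- satisfies $\sum_{i\in I}w_iz_if(i)=0$ for all $f\in\mathcal P$.

Let $\alpha_\pm>0$ be the largest $\alpha\le2$ with $x\pm\alpha z\in[-1,1]^I$. Move by $\alpha_+z$ or $-\alpha_-z$, with the probabilities that make the mean move zero.

Each move saturates a new coordinate or has length $2$. The moves are orthogonal and $\|x\|^2\le\nu$, so at most $\nu/4$ have length $2$. Thus $z$ is always subject to fewer than $\nu/4+\nu/2+D\le\nu$ linear conditions. It therefore exists, and the walk terminates.

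Hoeffding's lemma for each move, together with Bessel's inequality for the directions, gives $\mathbb Ee^{\langle x,a\rangle}\le e^{2\|a\|^2}$ for the final $x$ and every fixed $a$. By (4) and (5), conditionally on earlier rounds,

$$\mathbb E\sup_{|u|\le1}\Big|\sum_{i\in I}w_ix_iR_u(i)\Big|\le CL\sqrt{d/n'}.$$

Negate $x$ if necessary, so that at least $\nu/8$ coordinates equal $-1$. This leaves the supremum unchanged. Then replace $w_i$ by $w_i(1+x_i)$ on $I$.

The update preserves all integrals of functions in $\mathcal P$ and removes at least $n'/16$ points. Hence the sum of $1/\sqrt{n'}$ over all rounds is always at most $C/\sqrt B$. Summing the conditional expectations finishes the proof. ∎

### A.3 Value Regression

**Lemma 8.** *We can sample a set $I_v$ of at most $B/2$ indices and vectors $y_j\in\mathbb R^d$ such that $\mathcal N(f)=\sum_{j\in I_v}y_jf(j)$ equals $\pi(vf)$ for all $f\in\mathcal P$, and*
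$$\mathbb E\sup_{|u|\le1}\|\mathcal N(R_u)-\pi(vR_u)\|\le C\gamma L\sqrt{d/B}.$$

*Proof.* Let the vector $\phi_i$ list the values at $i$ of an $L_2(\pi)$-orthonormal basis of $\mathcal P$, so that $\pi(\phi\phi^\top)=\mathrm{Id}$. We use two results of Batson, Spielman, and Srivastava (2012, Theorem 3.1 and Lemma 3.3).

1. One can compute weights $a_i\ge0$, at most $4D$ of them nonzero, with $\mathrm{Id}\preceq\sum_ia_i\phi_i\phi_i^\top\preceq9\,\mathrm{Id}$.
2. For symmetric $A\prec\kappa\,\mathrm{Id}$, put $\Phi^\kappa(A)=\operatorname{tr}(\kappa\,\mathrm{Id}-A)^{-1}$, $W=((\kappa+1)\mathrm{Id}-A)^{-1}$ and
$$U(\phi)=\frac{\phi^\top W^2\phi}{\Phi^\kappa(A)-\Phi^{\kappa+1}(A)}+\phi^\top W\phi.$$
If $\alpha>0$ and $\alpha U(\phi)\le1$, then $A+\alpha\phi\phi^\top\prec(\kappa+1)\mathrm{Id}$ and $\Phi^{\kappa+1}(A+\alpha\phi\phi^\top)\le\Phi^\kappa(A)$.

*Regression.* Let $\Pi f\in\mathcal P$ be the least-squares fit to $f$ with weights $a$. It depends only on the values of $f$ on the support of $a$, and it fixes $\mathcal P$. Since $1\in\mathcal P$, we have $\sum_ia_i\le9$. Thus

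$$\|\Pi f\|_{L_2(\pi)}\le\|\Pi f\|_{L_2(a)}\le\|f\|_{L_2(a)}\le3\|f\|_\infty.\tag{6}$$

*Sampling.* Put $M=\lfloor B/4\rfloor\ge D$. Start with $A=0$ and $\kappa=D$, so that $\Phi^\kappa(A)\le1$. As long as this inequality holds, $\pi(U(\phi))\le2$, because $\Phi^\kappa(A)-\Phi^{\kappa+1}(A)\ge\operatorname{tr}W^2$. At step $t=1,\dots,M$, set

$$g_t(i)=\frac{1+U(\phi_i)}{1+\pi(U(\phi))}\ge\frac{1+U(\phi_i)}3.$$

Draw $i_t$ from the distribution $\pi g_t$, add $\phi_{i_t}\phi_{i_t}^\top/(3g_t(i_t))$ to $A$, and increase $\kappa$ by one. The second result keeps $\Phi^\kappa(A)\le1$ and gives $A\prec2M\,\mathrm{Id}$ at the end. For every outcome, therefore,

$$\frac1{g_t}\le3,\qquad\sum_t\frac{f(i_t)^2}{g_t(i_t)}\le6M\|f\|_{L_2(\pi)}^2\quad(f\in\mathcal P).\tag{7}$$

Define $\hat\pi(F)=M^{-1}\sum_tF(i_t)/g_t(i_t)$ and $\xi=\hat\pi-\pi$.

*Concentration.* Suppose $|F|\le\sum_j|f_j|$ pointwise, where $f_j\in\mathcal P$ and $\sum_j\|f_j\|_{L_2(\pi)}\le\sigma$. By (7) and Minkowski's inequality, the martingale differences $X_t=F(i_t)/g_t(i_t)-\pi(F)$ always satisfy

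$$\sum_tX_t^2\le38M\sigma^2,\qquad\sum_t\mathbb E_{t-1}X_t^2\le3M\sigma^2.$$

As in Bercu and Touati (2008), the inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that the partial products of $\exp\big(\lambda X_t-\frac{\lambda^2}2(X_t^2+\mathbb E_{t-1}X_t^2)\big)$ form a supermartingale. Hence

$$\mathbb Ee^{\lambda\xi(F)}\le e^{41\lambda^2\sigma^2/(2M)}.\tag{8}$$

*Construction.* Set

$$\mathcal N(f)=\pi(v\,\Pi f)+\hat\pi\big(v(f-\Pi f)\big).$$

This linear map reads $f$ at no more than $4D+M\le B/2$ indices, which defines $I_v$ and the $y_j$. Its error is $\xi(v(f-\Pi f))$, which vanishes on $\mathcal P$.

For $|u|,\|\theta\|\le1$, let $F_{u,\theta}=\langle\theta,v\rangle(R_u-\Pi R_u)$. Then

$$|F_{u,\theta}-F_{u',\theta'}|\le\gamma\|\theta-\theta'\|\big(L+|\Pi R_u|\big)+\gamma\big(L|u-u'|+|\Pi(R_u-R_{u'})|\big).$$

By (4) and (6), inequality (8) applies to this difference with $\sigma=8\gamma L\max\{|u-u'|,\|\theta-\theta'\|\}$. Applying (5) in dimension $2d$ proves the lemma. ∎

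*Proof of Theorem 4.* Apply Lemma 8, and give each key $k_j$ with $j\in I_v$ the weight $\pi_j$ and the value $y_j/\pi_j$. Then apply Lemma 7 to the restriction of $\pi$ to $[n]\setminus I_v$, and give the surviving keys the value $0$.

There are at most $B$ entries. Their weights and weighted values integrate $\mathcal P$ exactly. So the weights sum to one, and the merge is lossless at $q_0,\dots,q_\ell$. At $q_0+u$, only $R_u$ contributes to the errors in mass and numerator. The two lemmas and (2) give the bound. ∎

### A.4 Hard Instances and Proof of Theorem 1(a)

Put $m=\lfloor d/r\rfloor$, $H=\epsilon/4$ and $h=H/r$. Split the first $rm$ coordinates of a key or query into blocks $x^1,\dots,x^r\in\mathbb R^m$. All our queries vanish on the other coordinates, so we ignore them.

For a set $S\subseteq\mathbb Z_m^r$ of size $n$, take the instance

$$k_i=(e_{i_1},\dots,e_{i_r}),\qquad p_i=1/n,\qquad\hat s_i=1\qquad(i\in S),$$

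with values of norm at most $\gamma/2$. The values are zero unless stated otherwise. Every query in

$$Q_0=\Big\{q:\sum_l\|q^l\|_\infty\le\epsilon/2\Big\}$$

is admissible and has $Z(q)\le2$.

Let $\mathcal K'$ be a cache with at most $B$ entries, written $(w_j,k_j',v_j')$. We may assume $\Theta\le\gamma/12$, since otherwise all the claimed bounds hold.

Consider the two one-entry contexts $(1,0,\pm\gamma e_1/2)$. Subtracting and averaging their outputs gives

$$\Big|\frac1{1+Z}-\frac1{1+Z'}\Big|\le\frac{2\Theta}\gamma,\qquad\Big\|\frac N{1+Z}-\frac{N'}{1+Z'}\Big\|\le\Theta.$$

Set $\delta=36\Theta/\gamma$. It follows in turn that, on $Q_0$,

$$Z'\le5,\qquad|Z-Z'|\le\delta,\qquad\|N-N'\|\le6\Theta+\gamma\delta/2\le\gamma\delta.\tag{9}$$

It remains to bound $\delta$ from below. For $\omega\in(\{\pm1\}^m)^r$, write $\chi_i(\omega)=\prod_l\omega^l_{i_l}$.

*Proof of Theorem 1(a).* For the first claim, take $r=1$ and $S=\mathbb Z_d$. Let $z$ be a vertex of the polytope $\{z\in[-1,1]^d:\langle z,k_j'\rangle=0\text{ for all }j\}$. At least $d-B\ge d/2$ of its coordinates are $\pm1$. Then $Z'(\pm Hz)=Z'(0)$, whereas

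$$Z(Hz)+Z(-Hz)-2Z(0)\ge H^2/2.$$

Thus $\delta\ge H^2/8$.

For the second claim, take any $S$ of size $n=C_0B$, where $C_0$ is a large absolute integer. This is possible when $B\le cd^r$. Let $v_i=\gamma\sigma_i/(2\sqrt d)$ with $\sigma_i\in\{\pm1\}^d$. For uniform $\omega$ and $i\in S$,

$$\mathbb E[\chi_i(\omega)N(h\omega)]=\frac{\sinh^rh}n\,v_i,\qquad\mathbb E[\chi_i(\omega)N'(h\omega)]=\sum_j(w_jv_j')\prod_lb^l_{j,i_l},$$

where $b^l_{j,a}=\mathbb E[\omega_a^le^{h\langle\omega^l,k_j'^l\rangle}]$. The $nd$ coordinates of the second array are fixed polynomials of degree at most $4$ in at most $2Bd$ variables.

For $K\ge P$, any $K$ real polynomials of degree at most $4$ in $P$ variables realize at most $(CK/P)^P$ sign patterns in $\{-,0,+\}^K$ (Warren 1968; Pollack and Roy 1993). Here this gives at most $(CC_0)^{2Bd}$ patterns. A uniform $\sigma$ agrees with a given pattern in more than three quarters of its positions with probability at most $e^{-C_0Bd/8}$.

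For large $C_0$, some $\sigma$ therefore disagrees with every realizable pattern in at least $nd/4$ positions. This choice does not depend on $\mathcal K'$. Bessel's inequality and (9) give

$$\gamma^2\delta^2\ge\frac{nd}4\cdot\frac{\gamma^2h^{2r}}{4dn^2},$$

so $\delta\ge h^r/(4\sqrt n)$. ∎

### A.5 Lower Bound for Predictable Caches

Let $r\ge2$ and $d\le B\le m^r/2$. Put $b=\lceil(2B/m)^{1/(r-1)}\rceil\le m$ and

$$S=\{(a,a+c_2,\dots,a+c_r):a\in\mathbb Z_m,\ c_l\in\{0,\dots,b-1\}\}.$$

Each value of the first coordinate occurs $t=b^{r-1}$ times, and $n=mt\ge2B$. Every axis-parallel line contains at most $b$ points of $S$. Since $t\le2^rB/m$ and $m\ge d/(2r)$,

$$\beta:=(3^{r-1}t)^{-1/2}\ge c^r\sqrt{d/B}.$$

For both (b) and (c), it thus suffices to prove $\delta\ge c^rh^r\beta$.

**Lemma 9.** *For every $T\subseteq S$, there is a random $\omega\in(\{\pm1\}^m)^r$ with $\mathbb E\chi_i(\omega)=\beta\,1_T(i)$ for all $i\in\mathbb Z_m^r$.*

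*Proof.* Take $\omega^2,\dots,\omega^r$ independent and uniform, and consider forms

$$f=\sum_{i_2,\dots,i_r}f_{i_2\dots i_r}\prod_{l\ge2}\omega^l_{i_l}.$$

A sum of independent signs with fixed coefficients has fourth moment at most three times its squared variance. Induction over the blocks, using Minkowski's inequality, gives $\|f\|_{L_4}^4\le3^{r-1}\|f\|_{L_2}^4$. Hölder's inequality then gives $\|f\|_{L_2}\le3^{(r-1)/2}\|f\|_{L_1}$.

For each $a$, the functional $f\mapsto\beta\sum_{i\in T:\,i_1=a}f_{i_2\dots i_r}$ is therefore bounded by $\beta\sqrt t\,\|f\|_{L_2}\le\|f\|_{L_1}$. By the Hahn–Banach theorem, it equals $\mathbb E[g_af]$ for some function $g_a(\omega^2,\dots,\omega^r)$ with $|g_a|\le1$. Choose the sign $\omega_a^1$ with conditional mean $g_a$. ∎

**Rounding the keys.** Write

$$k_j'^l=\pm e_{a(j,l)}+\Delta_j^l,$$

where $a(j,l)$ is a coordinate of largest magnitude and the sign is that coordinate's sign, with ties broken arbitrarily. Obtain $T$ from $S$ by removing the tuples $(a(j,1),\dots,a(j,r))$. Then $|T|\ge n/2$. Take $\omega$ from Lemma 9 and put

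$$x_{jl}=\langle\omega^l,k_j'^l\rangle,\qquad y_{jl}=\langle\omega^l,\Delta_j^l\rangle,\qquad\tilde x_{jl}=x_{jl}-y_{jl}\in\{\pm1\}.$$

Define $\psi(x)=\sinh(hx)/\sinh h$ and $\Psi(x)=\prod_l\psi(x_l)$. For signs $\varsigma_1,\dots,\varsigma_r$, the query $(h\varsigma_1\omega^1,\dots,h\varsigma_r\omega^r)$ lies in $Q_0$. Multiply $Z-Z'$ at this query by $\prod_l\varsigma_l$ and average over the signs. By (9),

$$\Big|\frac1n\sum_{i\in S}\chi_i(\omega)-\sum_jw_j\Psi(x_j)\Big|\le\frac\delta{h^r}.$$

The choice of $T$ gives $\mathbb E\Psi(\tilde x_j)=0$ for every $j$. Taking expectations,

$$\frac\beta2\le\frac\delta{h^r}+\mathbb E\sum_jw_j\big(\Psi(x_j)-\Psi(\tilde x_j)\big).\tag{10}$$

This inequality holds for every cache.

*Proof of Theorem 1(b).* Consider the queries that vanish outside block $l$ and have all coordinates of that block in $J$. They are admissible, and over them $\langle q,k_j'\rangle$ fills an interval of length $\rho\|k_j'^l\|_1$. Predictability therefore forces $\|k_j'^l\|_1\le1$. Consequently,

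$$\|\Delta_j^l\|_1\le2(1-\|k_j'^l\|_\infty)\le2(1-\|k_j'^l\|^2).$$

For $\sigma\in\{\pm1\}^m$, the function $k\mapsto\cosh h-\cosh(h\langle\sigma,k^l\rangle)$ vanishes at every original key. It is a combination of functions $e^{\langle q,k\rangle}$ with $q\in Q_0$, and its coefficients have absolute sum at most $3$. By (9), its $w$-weighted sum over the merged keys is at most $3\delta$.

For $|x|\le1$ we have $\cosh h-\cosh hx\ge h^2(1-x^2)/2$. Averaging over uniform $\sigma$ yields

$$\sum_jw_j\|\Delta_j^l\|_1\le12\delta/h^2.$$

On $[-1,1]^r$, each partial derivative of $\Psi$ is at most $h\coth h\le2$ in magnitude. So (10) gives

$$\beta/2\le\delta/h^r+24r\delta/h^2\le25r\delta/h^r,$$

as required. ∎

### A.6 Lower Bound for Arbitrary Caches

*Proof of Theorem 1(c).* Let $r\ge4$. We again estimate (10), now with no restriction on the keys.

**Step 1: A nonnegative test function.** Put $\Gamma(x)=(\cosh Hx-\cosh H)^2$. It vanishes at $\pm1$. It is a combination of the functions $e^{jHx}$ with $|j|\le2$, and its coefficients have absolute sum at most $5$. Its power series shows that $\Gamma(x)\ge H^4(x^2-1)^2/4$. By (9), for every block $l$ and every $\sigma\in\{\pm1\}^m$,

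$$\sum_jw_j\Gamma(\langle\sigma,k_j'^l\rangle)\le5\delta,\qquad\sum_jw_j\big(\langle\sigma,k_j'^l\rangle^2-1\big)^2\le\eta^2:=\frac{20\delta}{H^4}.\tag{11}$$

Since $r\ge4$, we have $\eta^2\le20\delta/h^r$.

**Step 2: The rounding errors are small in norm.** For one block $k=k_j'^l$, put $\alpha=\|k\|_\infty$, $\nu=\|k\|^2$ and $\mu=\nu-\alpha^2$. Its rounding error satisfies $\|\Delta\|^2=(1-\alpha)^2+\mu$. For uniform $\sigma$,

$$V:=\mathbb E\big(\langle\sigma,k\rangle^2-1\big)^2=(\nu-1)^2+2(\nu^2-\|k\|_4^4)\ge(\nu-1)^2+2\nu\mu.$$

If $\nu\le1/2$, then $\|\Delta\|^2\le1+\nu\le3/2\le6V$. If $\nu>1/2$, then $\mu\le2\nu\mu$ and

$$(1-\alpha)^2\le(1-\nu+\mu)^2\le2(1-\nu)^2+2\nu\mu,$$

so $\|\Delta\|^2\le2V$. Averaging (11) therefore gives

$$\sum_jw_j\|\Delta_j^l\|^2\le6\eta^2.\tag{12}$$

**Step 3: They are small against every sign vector.** Let $\operatorname{dist}(y)$ be the distance from $y$ to $\{-2,0,2\}$. Checking the ranges $|y|\le2$, $2\le|y|\le4$ and $|y|\ge4$ shows that

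$$|y|\le2\operatorname{dist}(y)+2\operatorname{dist}(y/2).$$

Every sign vector $\sigma$ also satisfies $\operatorname{dist}(\langle\sigma,\Delta_j^l\rangle)\le|\langle\sigma,k_j'^l\rangle^2-1|$.

Fix $\sigma$, and let $\sigma'$ be a random sign vector with independent coordinates and mean $\sigma/2$. Then

$$|\langle\sigma,\Delta_j^l\rangle|\le2\operatorname{dist}(\langle\sigma,\Delta_j^l\rangle)+2\operatorname{dist}(\langle\sigma',\Delta_j^l\rangle)+2|\langle\sigma'-\sigma/2,\Delta_j^l\rangle|.$$

The last inner product has second moment at most $\|\Delta_j^l\|^2$. Take $L_2$ norms over $j$, weighted by $w_j$, and over $\sigma'$. By (11) and (12),

$$\sum_jw_j\langle\sigma,\Delta_j^l\rangle^2\le(4+2\sqrt6)^2\eta^2\le81\eta^2.\tag{13}$$

**Step 4: The Taylor remainder.** Write

$$\Psi(x_j)-\Psi(\tilde x_j)=\langle\nabla\Psi(\tilde x_j),y_j\rangle+\mathcal R_j.$$

On $[-2,2]$, the functions $|\psi|,|\psi'|,|\psi''|$ are at most $3$. So if $\|x_j\|_\infty\le2$, then $|\mathcal R_j|\le r3^r\|y_j\|^2$.

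Suppose instead that $z=\|x_j\|_\infty>2$. Then $\|y_j\|\ge1$, and

$$|\Psi(\tilde x_j)|+|\langle\nabla\Psi(\tilde x_j),y_j\rangle|\le1+2\sqrt r\,\|y_j\|\le r3^r\|y_j\|^2.$$

For $p\ge1$ and $s\ge0$ we have $\sinh^ps\le e^{(p-1)s}\sinh s\le\sinh(ps)$. Moreover,

$$\cosh Hz-\cosh H\ge\tfrac34(\cosh Hz-1)\ge\sinh^2(Hz/2).$$

Taking $p=r/4$ gives $h^r|\Psi(x_j)|\le\sinh^r(hz)\le\sinh^4(Hz/4)\le\Gamma(z)$.

In both cases,

$$|\mathcal R_j|\le r3^r\|y_j\|^2+h^{-r}\sum_l\Gamma(x_{jl}).$$

By (11) and (13), for every outcome of $\omega$,

$$\sum_jw_j|\mathcal R_j|\le81r^23^r\eta^2+5r\delta/h^r\le C^r\delta/h^r.\tag{14}$$

**Step 5: The linear term.** We have $\partial_l\Psi(\tilde x_j)=h\coth h\prod_{l'\ne l}\tilde x_{jl'}$. By Lemma 9, the expectation of $y_{jl}\prod_{l'\ne l}\tilde x_{jl'}$ is $\pm\beta$ times a sum of coordinates of $\Delta_j^l$. The sum runs over the points of $T$ on one axis-parallel line, so it has at most $b$ terms. Using Cauchy–Schwarz, (12) and $\sum_jw_j=Z'(0)\le5$,

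$$\Big|\mathbb E\sum_jw_j\langle\nabla\Psi(\tilde x_j),y_j\rangle\Big|\le2\beta\sqrt b\sum_{j,l}w_j\|\Delta_j^l\|\le11r\beta\eta\sqrt b.\tag{15}$$

**Step 6: Combining the estimates.** Substituting (14) and (15) into (10) gives

$$\beta/2\le C^r\delta/h^r+11r\beta\eta\sqrt b.$$

One of the two terms on the right is at least $\beta/4$. If it is the first, then $\delta\ge c^rh^r\beta$. If it is the second, then $\eta^2\ge c/(r^2b)\ge c\beta/r^2$, because $b\le\sqrt t\le1/\beta$. In that case $\delta\ge h^r\eta^2/20\ge c^rh^r\beta$ as well. ∎

## B Additional Discussion

### B.1 Limitations and Future Work

For $r\in\{2,3\}$, we determine $E_{\rm pred}$ but not $E_{\rm all}$. When $16D_r\le B\le cd^r$, Theorem 1(a) and the case $r=4$ of Theorem 1(c) show that unrestricted keys gain at most a factor $O(\min\{\sqrt d,\epsilon^{r-4}\})$. The exact rate in these two ranges remains open.

Like the KeepKV bound, our results concern one merge in one head, evaluated at later queries. They do not control repeated merging of the same entries or propagation through layers. The merged values may lie outside the convex hull of the original values. We report no experiments, and we do not claim that $\epsilon$ is small in trained models.

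### B.2 Comparison with Attention Coresets

A bound $\|q\|\|k_i\|\le R$ implies (1) with $\epsilon=\tanh R$ and $\hat s_i=1/\cosh R$, so our upper bounds also apply in the Euclidean coreset setting. Conversely, (1) does not give a dimension-free bound on $R$. For the keys $e_1,\dots,e_d$, the admissible set is a cube and $R$ is of order $\epsilon\sqrt d$. Theorem 1(c) shows that the two settings have different rates. Under (1), for fixed $\epsilon$ and polynomial budgets $B\ge d$, the error $\sqrt d/B$ of Euclidean coresets is unattainable by any cache, and the optimal order is $\sqrt{d/B}$.
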